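# Finite-Time Stabilizability of Lossless Systems via Damping Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a controller that never supplies power can bring a nonlinear, possibly underactuated, lossless system to rest in finite time. The system is smooth and zero-state detectable, and its energy is proper, with a nondegenerate minimum on a point or a torus. Inputs must be small near rest, and settling times locally bounded. With two or more independent inputs, finite-time stabilization is possible if and only if the linearization at every rest state is controllable. With one input and at least three states, an explicit index of the controllable linearization also matters: stabilization is possible if the index is always negative, and impossible if it is positive somewhere. The borderline case remains open. The controllers are global and produce bounded, continuous inputs, using the model, a clock and memory. As an application, a delay-free teleoperator with frictionless flexible joints, stiff enough to dominate gravity, is synchronized passively and in finite time from motor positions alone.

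## I. Introduction

Passivity-based control stabilizes a mechanical system in two steps. The energy is shaped to have a minimum at the desired rest state, and damping is then injected to remove it [1]. The second step relies on a classical result: under zero-state detectability, damping yields asymptotic stability, however few the actuators [2], [3].

Finite-time (FT) versions of this method exist for rigid manipulators [4]. Torres, Aldana, Nuño and Cruz-Zavala [5] recently developed them for bilateral teleoperators, including bounded and velocity-free schemes. These designs use fractional-power springs and dampers to obtain a homogeneous approximation of negative degree, and they rely on full actuation. With elastic joints, the state-feedback scheme of [5] can converge no faster than algebraically (Section VII). This raises the question of whether the classical damping theorem has an FT counterpart.

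Without a restriction on the supplied power, FT stabilization follows from suitable controllability properties [6], and bounded feedback can stop systems of linear oscillators [7]. Dry friction is dissipative and can stop motion in finite time, but in general away from the energy minimum [8], [9]. The closest work is by Ghisi, Gobbino and Haraux [10]. For linear oscillators damped on every coordinate, they obtain arbitrarily fast decay by waiting until the energy is kinetic and then applying a damping pulse. Their solutions do not reach zero. We know of no characterization of exact stopping by partial damping, even for a linear structure with one semi-active damper [11].

In this paper we give such a characterization for lossless systems satisfying Assumptions **A1** and **A2**, with damping and FT stability understood as in Definitions 1 and 2. The contributions are:

1. With at least two inputs, damping achieves FT stability if and only if every linearization at rest is controllable.
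2. With one input there are two further obstructions. A single index detects both and decides every case except the borderline value zero.
3. In all positive cases, FT stability is obtained globally, by output feedback, under any prescribed input bound.
4. Delay-free flexible-joint teleoperators satisfying **A3** admit passive FT synchronization with bounded torques and only motor position measurements.

Items 1–3 form Theorem 1. The controllers are model-based and switch among finitely many time-varying laws. We do not claim that continuous static feedback suffices. The strategy of turning the state before braking comes from [10], the final braking adapts prescribed-time feedback [12], and the generation of holonomy by repeated projections is known from quantum measurement theory [13].

Section II collects the tools and Section III describes the system class. Section IV determines which directions damping can reach, and Section V constructs the controllers. Remarks, examples and conclusions follow in Sections VI–VIII.

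## II. Preliminaries

We write $\mathbb T^d:=\mathbb R^d/2\pi\mathbb Z^d$, which is a point if $d=0$. Norms are Euclidean, smooth means $\mathcal C^\infty$, and $C$ denotes positive constants that may change between occurrences. The function $\chi:[0,\infty)\to[0,1]$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$.

Two standard facts are used repeatedly. A closed semigroup of orthogonal matrices is a group. If $(A,B)$ is controllable, the columns of $e^{At}B$, with $t$ in any open interval, span the state space $\mathbb R^N$.

### A. Controllability and Rotations

*Lemma 1:* Let $(A(z),B(z))$ be smooth in $z$ and controllable at $z_0$. Near $z_0$ there are a smooth basis $X_0,\dots,X_{N-1}$ and smooth vectors $U_0,\dots,U_N$, with $X_{N-1}=BU_N$, such that
$$
x=\sum_{i=0}^{N-1}X_i\zeta^{(i)},\qquad u=\sum_{i=0}^{N}U_i\zeta^{(i)}\tag{1}
$$
solves $\dot x=Ax+Bu$ for each fixed $z$ and each smooth scalar function $\zeta$. ◁

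**Proof.** By Heymann's lemma [14], there are constant $K_0$ and $U_N$ such that $(\bar A,\bar b):=(A+BK_0,BU_N)$ is controllable at $z_0$, and hence nearby. Let $\lambda^N+\sum_{i<N}a_i\lambda^i$ be the characteristic polynomial of $\bar A$. Set
$$
X_{N-1}=\bar b,\qquad X_{i-1}=\bar AX_i+a_i\bar b,\qquad U_i=K_0X_i+a_iU_N\quad(i<N).
$$
Controllability makes $X_0,\dots,X_{N-1}$ a basis, and the Cayley–Hamilton theorem gives $X_{-1}=0$. The claim follows by substitution. □

Next, let $Q_{\mathbf t}$ be a smooth family of orthogonal projectors, with $\mathbf t=(t_1,t_2)$ in an open square. *Parallel transport* along a path is defined by $v'=Q'v$, and is an isometry between the ranges. It is the limit of successive projections over fine partitions of the path, because $Q(\sigma+\delta)v=v+\delta Q'(\sigma)v+O(\delta^2)$ for $v$ in the range of $Q(\sigma)$. The *curvature* is $\mathcal R:=Q[\partial_1Q,\partial_2Q]Q$. We need the following part of the Ambrose–Singer theorem.

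*Lemma 2 [15]:* If $U$ is the transport along a path from $\mathbf t$ to $\mathbf t'$, then, for each real $\lambda$, the map $\exp(\lambda U^{-1}\mathcal R_{\mathbf t'}U)$ is the transport around some loop at $\mathbf t$. ◁

A *rotation of a plane* $\Pi$ is understood to act as the identity on $\Pi^\perp$. Its skew-symmetric generator is denoted by $J_\Pi$.

*Lemma 3:* Let $\mathcal G$ be a compact group of orthogonal maps of a Euclidean space $E$. Let $\mathcal F$ be the set of planes all of whose rotations belong to $\mathcal G$. Suppose that, for some $\Pi_0\in\mathcal F$, the planes $\Pi\in\mathcal F$ with $\Pi\cap\Pi_0^\perp=\{0\}$ span $E$. Then $\mathcal G$ is transitive on the unit sphere. ◁

**Proof.** Fix a unit vector $v\in\Pi_0$ and an orbit on the sphere. Let $\xi=\mu v+r$, with $r\perp v$, maximize $v^\top\xi$ on that orbit. Stationarity gives $v^\top J_\Pi r=0$ for all $\Pi\in\mathcal F$. The choice $\Pi=\Pi_0$ shows that $r\perp\Pi_0$.

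Each rotation $R$ of $\Pi_0$ therefore fixes $r$, and it maps $\mathcal F$ onto itself. Hence $(Rv)^\top J_\Pi r=0$ for all such $R$, that is, $J_\Pi r\in\Pi\cap\Pi_0^\perp$. By the spanning hypothesis, $r=0$. Thus every orbit contains $v$ or $-v$, and a half-turn of $\Pi_0$ exchanges these points. □

## III. System Dynamics and Controller Structure

Consider the smooth system
$$
\dot z=a(z,x),\qquad \dot x=F(z,x)+G(z,x)u,\qquad y=G^\top\nabla_x\mathcal H,\tag{2}
$$
where $z\in\mathbb T^d$, $x\in\mathbb R^N$, $u,y\in\mathbb R^m$, and $\mathcal H(z,x)$ is the energy after any shaping. The *rest set* is $\{x=0\}$. In set-point regulation $d=0$. In teleoperation, $z$ describes the free consensus position.

*Assumption (**A1**):* The system is lossless, $\dot{\mathcal H}=y^\top u$. The energy is nonnegative, vanishes exactly at $x=0$ and has compact sublevel sets. For all $z$, it holds that $a(z,0)=0$, $F(z,0)=0$, $\nabla_x^2\mathcal H(z,0)>0$ and $\operatorname{rank}G(z,0)=m$. ◁

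*Assumption (**A2**):* A solution with $u=0$ and $y=0$ for all $t\ge0$ has $x\equiv0$. ◁

Replacing $x$ by $[\nabla_x^2\mathcal H(z,0)]^{1/2}x$, we may assume that $\mathcal H=\frac12\|x\|^2+O(\|x\|^3)$. Near the rest set,
$$
\begin{aligned}
\dot x&=A(z)x+B(z)u+O(\|x\|^2+\|x\|\|u\|),\\
y&=B(z)^\top x+O(\|x\|^2),\qquad \dot z=O(\|x\|).
\end{aligned}\tag{3}
$$
The quadratic terms of the energy balance give $A^\top=-A$.

*Definition 1:* A *damper* is a causal controller, possibly dynamic and time-varying, for which solutions exist for all $t\geq0$ and satisfy
$$
y^\top u\le0,\qquad \|u\|\le\alpha(\|x\|),\tag{4}
$$
for some continuous function $\alpha$ with $\alpha(0)=0$. ◁

Every damper makes the rest set Lyapunov stable. As in [5], we require the settling time to be locally bounded.

*Definition 2:* The rest set is *finite-time stable* (FTS) if there are $R,T>0$ such that every solution starting in $\{\mathcal H\le R\}$ has $x(t)=0$ for $t\ge T$. It is *globally* FTS if such a $T$ exists for every $R$. ◁

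All our controllers share one structure. Fix any $\bar u>0$ and $p\in(0,1)$. For $0<\varepsilon<\min\{1,\bar u\}$, define
$$
\mathcal D(y):=\big\{u:\ y^\top u\le-\varepsilon\|y\|\min\{1,\|y\|\},\ \ \|u\|\le\bar u\min\{1,\|y\|^p\}\big\}.
$$
This set is nonempty, compact and convex, and it depends continuously on $y$. Its nearest point $\pi(y,v)$ to a vector $v$ is therefore continuous in $(y,v)$. We apply
$$
u=\pi(y,v),\tag{5}
$$
which satisfies (4) whatever the command $v$. For $\|y\|\le1$ we have $\pi(y,0)=-\varepsilon y$, and so $\|\pi(y,v)\|\le\|v\|+\varepsilon\|y\|$.

*Lemma 4:* Assume **A1** and **A2**. For $R>R_0>0$, all solutions with $u\in\mathcal D(y)$ that start in $\{\mathcal H\le R\}$ enter $\{\mathcal H\le R_0\}$ within a common finite time. ◁

**Proof.** Otherwise, for each integer $j$, some solution stays in the compact set $\{R_0\le\mathcal H\le R\}$ for a time $j^2$. On some subinterval of length $j$ it loses at most $R/j$ of energy. Shift these subintervals to start at zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $[0,\infty)$. The first inequality in $\mathcal D(y)$ forces $y\equiv0$ in the limit, and the second then forces $u\equiv0$. Since $\mathcal H\ge R_0$, this contradicts **A2**. □

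## IV. Directions Reachable by Damping

Fix $z$ and omit it. A *schedule* is a continuous matrix function $D$ on an interval $[0,T_D]$ that vanishes at both ends and satisfies $D+D^\top\ge0$. Let $\Phi_D$ be the transition matrix of $\dot x=(A-BD(t)B^\top)x$ over that interval.

Let $\mathcal S$ be the closed semigroup generated by
$$
e^{At}\quad(t\in\mathbb R),\qquad e^{-BDB^\top}\quad(D\text{ constant},\ D+D^\top\ge0).
$$
Its elements are contractions, so it is compact. Each element is a limit of matrices $\Phi_D$. Indeed, free motion approximates the first generators, including those with $t<0$ by the group property recalled in Section II. Short pulses approximate the second, and schedules can be concatenated.

An *invariant cone* is a closed set $\Omega\subset\mathbb R^N$ that contains a nonzero vector and is preserved by $\mathcal S$ and by multiplication by real numbers. The pair $(A,B)$ is *steerable* if $\mathbb R^N$ is its only invariant cone. Applying this to the closure of $\mathbb R\mathcal S\xi$ gives:

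*Property (**P1**):* If $(A,B)$ is steerable and $\xi\ne0$, the real multiples of the vectors $\Phi_D\xi$ are dense in $\mathbb R^N$. ◁

### A. Two or More Inputs

**Proposition 1.** If $m\ge2$ or $N\le2$, every controllable pair with $A^\top=-A$ and $\operatorname{rank}B=m$ is steerable. ◁

**Proof.** The case $N=1$ is trivial. If $N=2$ and $m=1$, then $A\neq0$, and $e^{At}$ runs through all rotations.

Let $m\ge2$, and let $\mathcal G$ be the compact group of orthogonal elements of $\mathcal S$. Skew-symmetric matrices $D$ generate the rotations of every plane $\Pi\subset\operatorname{Im}B$. By conjugation, $\mathcal G$ also contains the rotations of $e^{At}\Pi$. Fix a plane $\Pi_0\subset\operatorname{Im}B$. For $\Pi$ near $\Pi_0$ and small $t$, the planes $e^{At}\Pi$ meet $\Pi_0^\perp$ only at zero. They span $\mathbb R^N$ by controllability, so Lemma 3 applies. □

### B. One Input

Throughout this subsection, $m=1$, $N\ge3$ and $(A,B)$ is controllable. Define
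$$
b:=B/\|B\|,\qquad b_t:=e^{-At}b,\qquad h(t):=b^\top b_t .
$$
Up to scale, $t\mapsto b_t^\top w$ is the free output from the state $w$, and the even function $h$ is the impulse response. Since $b$ is a cyclic vector, $b_t=\pm b$ holds exactly when $e^{At}=\pm I$. Moreover, $\mathcal S$ contains $I-\lambda b_tb_t^\top$ for all $t$ and all $\lambda\in[0,1]$.

Let $w^*$ be a nearest point to $w$ in an invariant cone $\Omega$, and call $r:=w-w^*$ a *residual* of $w$. Comparing $w^*$ with $e^{As}w^*$ and with $(I-\lambda b_tb_t^\top)w^*$ yields $r^\top Aw^*=0$ and $(b_t^\top r)(b_t^\top w^*)\ge0$. Therefore:

*Property (**P2**):* Every residual satisfies $r^\top Aw=0$ and $b_t^\top r=\vartheta_t\,b_t^\top w$, for some $\vartheta_t\in[0,1]$. ◁

The key step shows that two zeros of the free output make a direction reachable, whatever the dimension.

*Lemma 5:* If $b_{t_1}$ and $b_{t_2}$ are independent, every invariant cone $\Omega$ contains $E_{\mathbf t}:=\{b_{t_1},b_{t_2}\}^\perp$. ◁

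**Proof.** Write $P_t:=I-b_tb_t^\top$. The orthogonal projector onto $E_{\mathbf t}$ is $Q_{\mathbf t}=\lim_{j\to\infty}(P_{t_1}P_{t_2})^j$, so it belongs to $\mathcal S$. For $0\neq\xi\in\Omega$, the difference $\xi-P_t\xi$ is a nonzero multiple of $b_t$ for $t$ in some interval. Thus $\Omega$ spans $\mathbb R^N$, and applying $Q_{\mathbf t}$ shows that $\Omega\cap E_{\mathbf t}\ne\{0\}$. This settles $N=3$.

For $N\ge4$, call $\mathbf t$ *regular* if $b_{t_1},b_{t_2},\dot b_{t_1},\dot b_{t_2}$ are independent and $b_{t_1}^\top b_{t_2}\ne0$. Both conditions express the nonvanishing of an analytic function of $t_2-t_1$. They hold for small nonzero differences, since the divided differences at $t_1,t_1,t_2,t_2$ tend to nonzero multiples of $b_{t_1},Ab_{t_1},A^2b_{t_1},A^3b_{t_1}$. Regular pairs are therefore dense. As $\Omega$ is closed, we may assume that $\mathbf t$ is regular.

Let $\mathcal G$ be the compact group of orthogonal maps of $E_{\mathbf t}$ that are restrictions of elements of $\mathcal S$. It contains the transports around loops, because these are limits of products of projectors in $\mathcal S$. It suffices to show that $\mathcal G$ is transitive on the unit sphere.

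Let $b^1,b^2\in E_{\mathbf t}^\perp$ be the basis dual to $b_{t_1},b_{t_2}$. Differentiating $Q^2=Q$ and $b_{t_i}^\top Q=0$ gives
$$
(\partial_jQ)v=-(\dot b_{t_j}^\top v)\,b^j,\qquad v\in E_{\mathbf t}.\tag{6}
$$
With $e_j:=Q\dot b_{t_j}$, the curvature is consequently
$$
\mathcal R=(b^1)^\top b^2\,\big(e_1e_2^\top-e_2e_1^\top\big).
$$
At regular pairs, this is a nonzero multiple of the rotation generator of $\operatorname{span}\{e_1,e_2\}$. Transport that plane from $(t_1+\sigma,t_2)$ back to $\mathbf t$ along a segment, and call the result $\Pi_\sigma$. By Lemma 2, $\mathcal G$ contains its rotations. For small $\sigma$ we also have $\Pi_\sigma\cap\Pi_0^\perp=\{0\}$.

Suppose that $v\in E_{\mathbf t}$ is orthogonal to all these planes. Its transport $v(\sigma)$ is then orthogonal to $\dot b_{t_1+\sigma}$, so (6) gives $v'(\sigma)=0$. Hence $v\perp b_{t_1+\sigma}$ on an interval, and $v=0$. The planes span $E_{\mathbf t}$, and Lemma 3 completes the proof. □

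To define the index, we distinguish two cases.

* **Case I:** $e^{At}\ne-I$ for all $t$. Set $P:=I$ and $\mathcal I:=\mathbb R$.
* **Case II:** $e^{AT_0}=-I$ for a least $T_0>0$, so all frequencies are odd multiples of $\pi/T_0$. Set $P:=I-bb^\top$ and $\mathcal I:=(0,T_0)$. Then $b$ and $b_t$ are independent for $t\in\mathcal I$.

With $L:=\operatorname{Im}P$ and $Z:=PAP$, let
$$
\Gamma:=\left\{\frac{e^{Zs}Pb_t}{\|Pb_t\|}:\ s\in\mathbb R,\ t\in\mathcal I\right\},\qquad
\gamma:=\inf_{g,g'\in\Gamma}g^\top g'.\tag{7}
$$
In Case I this is simply $\gamma=\inf_th(t)$. In Case II, $e^{Zs}$ is the motion with the damper locked.

**Proposition 2.** Let $m=1$, $N\ge3$ and $(A,B)$ be controllable. Then:

A. If $\gamma<0$, the pair is steerable.

B. If $\gamma>0$, some invariant cone does not contain $b$. ◁

**Proof.** For Conclusion A, let $\Omega\ne\mathbb R^N$ be an invariant cone. We show that $\gamma\ge0$.

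First, if $w\in L\setminus\Omega$, then $b_t^\top w$ does not change sign on $\mathcal I$. In Case II it vanishes at $t=0$, so Lemma 5 excludes any zero in $\mathcal I$. In Case I, suppose that it changes sign. Being almost periodic, it is positive on a bounded interval $(t_1,t_2)$ and zero at both ends. Lemma 5 forces $b_{t_2}=\pm b_{t_1}$, and hence $e^{A(t_2-t_1)}=I$. The function is then periodic and nonnegative, a contradiction.

The set $L\setminus\Omega$ is nonempty, since every orbit of $e^{At}$ meets $L$. Let $\mathcal O$ be one of its connected components. The sign just found is constant on $\mathcal O$, because only $w=0$ has identically zero output. Replacing $\mathcal O$ by $-\mathcal O$ if necessary, we have $b_t^\top w\ge0$ for all $w\in\mathcal O$ and $t\in\mathcal I$.

For every real $s$, the matrix $e^{Zs}P=\lim_j(Pe^{As/j}P)^j$ belongs to $\mathcal S$. Thus $e^{Zs}$ is an isometry of $L$ that preserves $\Omega\cap L$ and $\mathcal O$. By **P2**, the nearest points in $\Omega$ to a point of $L$ lie in $L$, so $e^{Zs}$ maps residuals to residuals. Applying **P2** to $e^{-Zs}w$ gives
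$$
g^\top w\ge0,\qquad g^\top r\ge0\tag{8}
$$
for all $g\in\Gamma$, all $w\in\mathcal O$ and every residual $r$ of $w$.

Fix $w\in\mathcal O$ and $g\in\Gamma$, and set $\Delta(\lambda):=\operatorname{dist}(w+\lambda g,\Omega)^2$. While $w+\lambda g\in\mathcal O$, its residual $r$ satisfies (8). For $\delta>0$ this yields
$$
\Delta(\lambda-\delta)\le\|r-\delta g\|^2\le\Delta(\lambda)+\delta^2 .
$$
Summing over fine partitions gives $\Delta(\lambda)\ge\Delta(0)>0$. The ray $w+\lambda g$, $\lambda\geq0$, therefore never leaves $\mathcal O$. By (8), $(w+\lambda g)^\top g'\ge0$ for all $g'\in\Gamma$. Letting $\lambda\to\infty$ proves $\gamma\ge0$.

For Conclusion B, define $\ell(w):=\inf_{g\in\Gamma}g^\top w$ on $L$. This function is Lipschitz, positively homogeneous, superadditive and invariant under $e^{Zs}$. It is at least $\gamma$ on $\Gamma$. Let
$$
\mathcal W:=\{\pm e^{At}w:\ t\in\mathbb R,\ w\in L,\ \ell(w)>0\}.
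$$
We claim that $\mathcal W$ is open, contains $b$, misses a nonzero vector, and satisfies
$$
x\in\mathcal W,\quad b^\top x>0,\quad\lambda\ge0\quad\Longrightarrow\quad x+\lambda b\in\mathcal W.\tag{9}
$$
By (9) and symmetry, $\mathcal W$ is preserved by the inverses of the generators of $\mathcal S$. Its complement is then the required cone.

In Case I, $\mathcal W=\pm\{\ell>0\}$. This set is open, contains $b$ and misses $b^\perp$. Superadditivity gives (9).

In Case II, let $\ell(w)>0$. Then $b_t^\top w\ge\ell(w)\|Pb_t\|$ on $(0,T_0)$, so the output is positive there and has a simple zero at $t=0$. The flow is thus transverse to $L$ at $w$, and $\mathcal W$ is open. Outputs of points in $\mathcal W$ have exactly one zero modulo $T_0$, so $\mathcal W$ misses the nonzero subspace $\{b,b_{T_0/2}\}^\perp$. Since $h$ is even and $h(t+T_0)=-h(t)$, we have $h(T_0/2)=0$. Hence $b_{T_0/2}\in\Gamma$ and $b=e^{AT_0/2}b_{T_0/2}\in\mathcal W$.

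While the ray in (9) lies in $\mathcal W$, it has a unique representation $x+\lambda b=e^{At}w$ with $t\in(0,T_0)$, $w\in L$ and $\ell(w)>0$. By transversality, $t$ and $w$ are smooth in $\lambda$. Differentiating and projecting onto $L$ gives $w'=-t'Zw+Pb_t$, that is,
$$
(e^{Zt}w)'=e^{Zt}Pb_t .
$$
The right-hand side has positive inner product with every element of $\Gamma$. Thus $\ell(w)$ never falls below its initial value $\ell_0>0$. The ray stays in $\{e^{At}w:t\in[0,T_0],\ \ell(w)\ge\ell_0\}$, which is a closed set contained in $\mathcal W$. This proves (9). □

### C. Obstructions for the Nonlinear System

**Proposition 3.** Assume **A1**. Suppose that at some $z_0$ the pair $(A,B)$ is uncontrollable, or that it is controllable with $m=1$, $N\ge3$ and $\gamma>0$. Then no damper makes the rest set FTS. ◁

**Proof.** Evaluate $A$ and $B$ at $z_0$. In the first case, let $\Omega$ be the orthogonal complement of the controllable subspace. In the second, take the cone of Proposition 2.B. In both cases $\Omega\cap\operatorname{Im}B=\{0\}$, and every residual $r$ of a point $x$ satisfies
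$$
r^\top Ax=0,\qquad B^\top r=\vartheta B^\top x,\quad\vartheta\in[0,1].\tag{10}
$$
This follows from $A^\top=-A$ in the first case and from **P2** in the second.

Take a unit vector $\xi\in\Omega$. Suppose that, for a fixed $T$ and all small $\rho>0$, a solution from $(z_0,\rho\xi)$ has $x(T)=0$. Uniformly on $[0,T]$, as $\rho\to0$, we have $x=O(\rho)$, $z-z_0=O(\rho)$ and $u=o(1)$. By (3) and (4),
$$
\dot x=Ax+Bu+o(\rho),\qquad u^\top B^\top x\le o(\rho^2).
$$
With (10), this gives $\frac{d}{dt}\operatorname{dist}(x,\Omega)^2\le2r^\top\dot x\le o(\rho^2)$ almost everywhere. Hence $\operatorname{dist}(x,\Omega)=o(\rho)$.

Let $P_\perp$ be the orthogonal projector onto $\ker B^\top$. Compactness gives $\|w\|\le C\|P_\perp w\|$ on $\Omega$. Along the solution, therefore, $\|P_\perp\dot x\|\le C\|P_\perp x\|+o(\rho)$. Gronwall's inequality, applied backward from $T$, yields $\rho P_\perp\xi=o(\rho)$. This contradicts $P_\perp\xi\ne0$. □

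## V. Achieving Global Finite-Time Stability

### A. State-Feedback Control

Assume that $(A(z),B(z))$ is controllable and steerable for all $z$. Each maneuver first turns the state into a cone from which braking is dissipative, and then brakes. We design the braking first.

Fix $z_0$ and an integer $k\ge\max\{2N+1,1/(1-p)\}$. Let $s\in[-1,0)$ be time measured from the end of the maneuver. For $j=0,\dots,N-1$, let column $j$ of $\Psi(s,z)$ and of $\Upsilon(s,z)$ be the state and the input that (1) assigns to $\zeta(s)=s^{k+N-1+j}$. Then $\partial_s\Psi=A\Psi+B\Upsilon$, and
$$
\Psi=s^{k+N-1}\,[X_0\ \cdots\ X_{N-1}]\operatorname{diag}(s^{-i})\,W\operatorname{diag}(s^j),
$$
where $W$ is the invertible Wronskian matrix of these powers at $s=1$. With $K:=\Upsilon\Psi^{-1}$, it follows that near $z_0$
$$
\Psi,\ \partial_z\Psi=O(|s|^k),\quad \Upsilon=O(|s|^{k-1}),\quad \Psi^{-1}=O(|s|^{2-k-2N}),\quad K=O(|s|^{1-2N}).\tag{11}
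$$
Extend $K$ to all $z$ with a cutoff that equals one near $z_0$. The braking command is
$$
v_b(s,z,x):=\chi\big(\|x\|/s^{2N}\big)\,K(s,z)x .
$$
Since $\|v_b\|\le C|s|$ for all $x$, it extends continuously by zero to $s=0$.

*Lemma 6:* Let $c=(c_0,\dots,c_{N-1}):=\Psi^{-1}x$. There is $\sigma\in(0,\frac12)$ with the following property, uniformly in $\varepsilon$. Suppose that, at $s=-\sigma$, $z$ is near $z_0$, $x$ is sufficiently small and $\|c\|<2|c_0|$. Then every solution of (2) with $u=\pi(y,v_b)$ has $x=0$ at $s=0$. ◁

**Proof.** Consider the open cone $\|c\|<3|c_0|$. With $\beta:=(k+N-1)!/k!$, the leading terms of (1) give
$$
\begin{aligned}
x&=\beta c_0s^k\,\big(BU_N+O(|s|)\big),\\
Kx&=\beta c_0ks^{k-1}\big(U_N+O(|s|)\big),\\
y&=\beta c_0s^k\,\big(B^\top BU_N+O(|s|+\|c\|)\big).
\end{aligned}
$$
Thus
$$
y^\top Kx=\beta^2c_0^2k\,s^{2k-1}\big(\|BU_N\|^2+O(|s|+\|c\|)\big).
$$
Here $BU_N\ne0$ and $s^{2k-1}<0$. For small $\sigma$ and small $c$, we obtain $y^\top Kx\le-\|y\|^2$ on $[-\sigma,0)$. For small $c$ we also have $\|y\|<1$, $\|x\|<s^{2N}$ and
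$$
\|Kx\|/\|y\|^p\le C\|c\|^{1-p}|s|^{k(1-p)-1}<\bar u .
$$
Neither $\chi$ nor $\pi$ alters the command in this region, so $u=Kx=\Upsilon c$.

Substituting $x=\Psi c$ into (3), the linear terms cancel. By (11),
$$
\|\dot c\|\le C|s|^{2-k-2N}|s|^{2k-1}\|c\|^2\le C\|c\|^2 .
$$
Hence $c$ changes by $O(\|c(-\sigma)\|^2)$ and $z$ by $O(\|c(-\sigma)\|)$. Small solutions remain in the region for all $s\in[-\sigma,0)$, and $x=\Psi c\to0$. □

Now fix a unit vector $\xi_0$. By **P1**, some schedule $D$ places $\Phi_D\xi_0$ in the open cone $\{\Psi(-\sigma,z_0)c:\|c\|<2|c_0|\}$. For $\delta\in(0,\frac12)$, let $T_*:=T_D+\delta+\sigma$ and define the *maneuver*
$$
v=\begin{cases}-D(t)y,&0\le t\le T_D,\\[2pt] \min\{1,(t-T_D)/\delta\}\;v_b(t-T_*,z,x),&T_D\le t\le T_*.\end{cases}\tag{12}
$$
This command is continuous and vanishes at both ends.

Apply (5) and (12) from $x(0)=\rho\xi$, with $\|\xi\|=1$ and $\rho>0$ small. Then $x=O(\rho)$ throughout. On $[0,T_D]$, the vector $-Dy-\varepsilon y$ belongs to $\mathcal D(y)$ because $p<1$, so $\|u+Dy\|\le\varepsilon\|y\|$. On $[T_D,T_D+\delta]$, we have $\|u\|\le C\|x\|$ with $C$ independent of $\delta$. Variation of constants gives
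$$
\Big\|\frac{x(T_D+\delta)}{\rho}-\Phi_D\xi_0\Big\|\le C\big(\|\xi-\xi_0\|+\|z(0)-z_0\|+\varepsilon+\delta\big)+O(\rho).
$$
Fix $\delta$ small. By Lemma 6, there is an open neighborhood $V$ of $(z_0,\xi_0)$ such that $x(T_*)=0$ whenever $(z(0),\xi)\in V$ and $\varepsilon,\rho$ are below positive thresholds.

Finitely many such neighborhoods $V_j$ cover the product of $\mathbb T^d$ and the unit sphere. Fix $\varepsilon$ below all their thresholds. These choices define:

*Controller (**C1**):* At the start of each cycle, select the first $j$ with $(z,x/\|x\|)\in V_j$, or $j=1$ if $x=0$. Apply (5) with the corresponding maneuver, and begin a new cycle when it ends. ◁

**Proposition 4.** Assume **A1** and **A2**, and let every $(A(z),B(z))$ be controllable and steerable. Then **C1** is a damper, its input is continuous in time, and the rest set is globally FTS. ◁

**Proof.** The vector field is continuous during each cycle and $\mathcal H$ does not increase, so solutions exist for all time. The input is continuous across cycles because $v=0$ at their ends. By construction, there is $R_0>0$ such that every cycle starting with $\mathcal H\le R_0$ ends at rest. Lemma 4 bounds the time needed to reach this level. The system stops within two further cycles and remains at rest. □

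### B. Output-Feedback Control

Suppose that only $z$ and $y$ are measured. Starting at a time $t_0$, apply $v=0$ for one time unit and compute
$$
\omega:=\int_0^1e^{A_\varepsilon^\top t}B\,y(t_0+t)\,dt,\qquad A_\varepsilon:=A-\varepsilon BB^\top,
$$
with the matrices evaluated at $z(t_0)$. For small energy the input is $u=-\varepsilon y$, so $\omega$ is a smooth function of $(z(t_0),x(t_0))$. Its derivative in $x$ at zero is the observability Gramian of $(A_\varepsilon,B^\top)$. This Gramian is invertible, because controllability and $A^\top=-A$ imply observability, and output feedback preserves it.

By the inverse function theorem and the compactness of $\mathbb T^d$, there are $R_1>0$ and a continuous map $\Theta$ such that
$$
x(t_0+1)=\Theta(z(t_0),\omega)\quad\text{whenever }\mathcal H(t_0)\le R_1.\tag{13}
$$
Extend $\Theta$ continuously to all arguments.

*Controller (**C2**):* Begin each cycle with this observation interval. At its end, set $\hat x:=\Theta(z(t_0),\omega)$. Then run one cycle of **C1** with the measured $z,y$ and with $\hat x$ in place of $x$, where
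$$
\dot{\hat x}=\chi(\|\hat x\|)\big[F(z,\hat x)+G(z,\hat x)u\big].\tag{14}
$$
◁

**Theorem 1.** Consider system (2) under **A1** and **A2**. Then:

A. If $m\ge2$ or $N\le2$, some damper makes the rest set FTS if and only if $(A(z),B(z))$ is controllable for every $z$.

B. If $m=1$ and $N\ge3$, controllability for every $z$ is still necessary. When it holds, such a damper exists if the index (7) satisfies $\gamma(z)<0$ for every $z$, and none exists if $\gamma(z)>0$ for some $z$.

C. In the positive cases of A and B, for any $\bar u>0$ and $p\in(0,1)$, the damper **C2** makes the rest set globally FTS. It measures only $z$ and $y$, its input is continuous in time, and $\|u\|\le\bar u\min\{1,\|y\|^p\}$. ◁

**Proof.** The negative statements are Proposition 3. In the positive cases, Propositions 1 and 2 give steerability, so **C2** is well defined. The cutoff in (14) prevents finite escape of $\hat x$. Whatever the estimate, $u$ is continuous and belongs to $\mathcal D(y)$, so Lemma 4 applies.

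After a time that is uniform on energy sublevel sets, every new cycle therefore has $\mathcal H\le\min\{R_0,R_1\}$ and $\|x\|\le1$. By (13), the estimate is then initialized exactly. For the given signals $z$ and $u$, both $x$ and $\hat x$ solve (14), which is locally Lipschitz in its state. Hence $\hat x=x$ during the maneuver, and the cycle ends at rest as in Proposition 4. □

### C. Bounded Teleoperation with Flexible Joints

For $i\in\{l,r\}$, let $q_i,\phi_i\in\mathbb R^n$ be the link and motor positions of the local and remote robots. With external forces $f_i$ and no communication delay, the dynamics are
$$
\begin{aligned}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+\nabla\mathcal U_i(q_i)+K_i(q_i-\phi_i)&=f_i,\\
J_i\ddot\phi_i+K_i(\phi_i-q_i)&=\tau_i .
\end{aligned}\tag{15}
$$
Here $C_i$ is the Coriolis matrix of $M_i$, and $\mathcal U_i$ is the gravitational energy.

*Assumption (**A3**):* The joints are revolute, so $M_i>0$ and $\mathcal U_i$ are smooth and $2\pi$-periodic in each coordinate. The matrices $J_i,K_i$ are constant, symmetric and positive definite, and $K_i+\nabla^2\mathcal U_i>0$ everywhere. ◁

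We combine the gravity compensation of [16] with the virtual positions $\theta_i$ used in [1], [5]. The function
$$
W_i(q_i,\phi_i):=\mathcal U_i(q_i)+\tfrac12(q_i-\phi_i)^\top K_i(q_i-\phi_i)
$$
is strongly convex in $q_i$. Let $\bar q_i(\phi_i)$ be its minimizer and $\bar W_i(\phi_i)$ its minimum. The map $\bar q_i$ is the inverse of $q\mapsto q+K_i^{-1}\nabla\mathcal U_i(q)$. It is a diffeomorphism with bounded Jacobian $\Lambda_i$, and it commutes with shifts in $2\pi\mathbb Z^n$.

Set $\tilde\theta_i:=\theta_i-\phi_i$ and $\psi(v):=\sum_k\ln\cosh v_k$. For gains $K_s,K_c>0$, the desired potential energy is
$$
{}^d\mathcal U:=K_s\psi(\bar q_l-\bar q_r)+\sum_{i}\big[W_i-\bar W_i+K_c\psi(\tilde\theta_i)\big].
$$
With $j$ denoting the other robot, it is assigned by *Controller (**C3**)*:
$$
\tau_i=\nabla\mathcal U_i(\bar q_i)-K_s\Lambda_i^\top\tanh(\bar q_i-\bar q_j)+K_c\tanh\tilde\theta_i,\qquad(\dot\theta_l,\dot\theta_r)=u.\tag{16}
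$$
The input $u$ is generated by **C2** from $z:=\phi_r$ modulo $2\pi$ and $y:=K_c(\tanh\tilde\theta_l,\tanh\tilde\theta_r)$. Only motor positions are measured.

**Proposition 5.** Consider (15) under **A3**, controlled by **C3** designed with the exact model. Then:

A. The closed loop is passive from $(f_l,f_r)$ to $(\dot q_l,\dot q_r)$. If each $\int_0^t\dot q_i^\top f_i$ is bounded above, then $q_l-q_r$ and all velocities are bounded.

B. If the forces vanish from some time on, then after a finite time $q_l=q_r$ and both robots are at rest.

C. The torques are continuously differentiable in time. They respect any limits $\bar\tau_{ik}>\sup|\partial_k\mathcal U_i|$, provided that $K_s$ and $K_c$ are small enough. ◁

**Proof.** Let $\mathcal H$ be the sum of ${}^d\mathcal U$ and the kinetic energy. Let $x$ collect $\bar q_l-\bar q_r$ and the vectors $q_i-\bar q_i,\tilde\theta_i,\dot q_i,\dot\phi_i$. In the coordinates $(z,x)$, the dynamics and $\mathcal H$ are periodic in $z$. Strong convexity of $W_i$ and the form of $\psi$ make $\mathcal H$ proper, with a nondegenerate minimum at $x=0$. Since $\nabla\bar W_i=\nabla\mathcal U_i(\bar q_i)$,
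$$
\dot{\mathcal H}=y^\top u+\sum_i\dot q_i^\top f_i .
$$
This proves Conclusion A. It also verifies **A1** for $f_i=0$, with $m=2n\ge2$.

Suppose that $f_i$, $u$ and $y$ vanish identically. Then $\theta_i=\phi_i$ are constant, and so are the torques. The motor equations imply that the $q_i$ are constant. The configuration is therefore a critical point of ${}^d\mathcal U$. Stationarity in $q_i$ gives $q_i=\bar q_i$. Stationarity in $\phi_l$ then gives $\Lambda_l^\top\tanh(\bar q_l-\bar q_r)=0$. Thus $x=0$, and **A2** holds.

The same reasoning applies to the equations linearized at any rest state. It shows that the velocities vanish and that the position deviation lies in the kernel of the Hessian of ${}^d\mathcal U$, so its $x$-component is zero. Hence $(A,B^\top)$ is observable and, since $A^\top=-A$, the pair $(A,B)$ is controllable. Theorem 1 gives Conclusion B, because its proof applies from any time and any controller state.

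Finally, (16) gives $|\tau_{ik}|\le\sup|\partial_k\mathcal U_i|+\sqrt n\,K_s\sup\|\Lambda_i\|+K_c$. The torques are smooth functions of $\phi_i$ and $\theta_i$, whose time derivatives are continuous. This proves Conclusion C. □

## VI. Additional Remarks

*Remark 1.* Since $A^\top=-A$, controllability is equivalent to $A-BB^\top$ being Hurwitz. With two or more inputs, damping can thus stop the system in finite time exactly when linear damping makes every linearization exponentially stable. No nonsmooth spring is needed. ◁

*Remark 2.* With several inputs, (4) restricts the total power, and power may pass between channels. With one input, (4) describes a semi-active damper. If $A$ is invertible, $h$ has zero mean, so $\gamma<0$ in Case I. One damper then suffices for a controllable pair, except possibly when all frequencies are odd multiples of a common one. ◁

*Remark 3.* Losslessness cannot simply be dropped. For $\ddot q+2\dot q+q=u$ with $u\dot q\le0$, start from $q(0)>0$ and $\dot q(0)=0$. While $q>0$, the sum $q+\dot q$ is increasing wherever it is negative, so it stays nonnegative. Hence $q(t)\ge q(0)e^{-t}$. The restriction $p<1$ is also necessary, since Gronwall's inequality excludes stopping when $\|u\|\le C\|y\|$. ◁

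*Remark 4.* Exact stopping uses the model near the rest set. If the model is wrong but the true system still satisfies **A1** and **A2** with the measured output, then $u\in\mathcal D(y)$ still holds. By Lemma 4, global asymptotic stability is retained. For **C3**, this covers arbitrary errors in the inertias. ◁

## VII. Examples

### A. Fractional-Power P+d Control with Elastic Joints

Take two identical one-joint robots (15), with unit parameters and no gravity. Apply the state-feedback scheme of [5] to the motors, with damping gain $D$ and damping exponent $p\in(0,1)$. Synchronous free motions obey
$$
\ddot q=\phi-q,\qquad\ddot\phi=q-\phi-D|\dot\phi|^p\operatorname{sign}\dot\phi .
$$
Let $\varrho^2:=\dot q^2+(q-\phi)^2$. Then $|\dot\varrho|\le|\dot\phi|$, and $\varrho^2+\dot\phi^2$ does not increase. Start with $\dot\phi=0$ and small $\varrho>0$.

The inequality $|\dot\phi|\le(2\varrho/D)^{1/p}$ persists. Indeed, at equality its left side has derivative at most $-\varrho$, while its right side has derivative $O(\varrho^{2/p-1})=o(\varrho)$. Therefore $\dot\varrho\ge-(2\varrho/D)^{1/p}$, and
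$$
\varrho(t)\ge C(1+t)^{-p/(1-p)}.
$$
Controller **C3** stops the same robots in finite time.

### B. Two Masses and One Brake

Let a mass $J$ carry a brake and be joined by a linear spring to a free mass $M$. The state consists of the deflection and the two velocities. This is Case I. With natural frequency $\omega_0$,
$$
h(t)=\frac{J+M\cos\omega_0t}{J+M},\qquad\gamma=\frac{J-M}{J+M}.
$$
If $M>J$, the brake can stop both masses in finite time from every initial state. If $M<J$, no damper achieves FT stability, although the system is controllable.

### C. An Obstruction Caused by Resonance

Consider two linear modes with $h(t)=\frac{19}{20}\cos t+\frac1{20}\cos3t$. This is Case II with $T_0=\pi$. The vector $w:=A^{-1}b$ satisfies $w\perp b$, $Zw=0$ and $\|w\|\le1$. For $0<t<\pi$,
$$
w^\top b_t=\int_0^th(s)\,ds\ge\tfrac{14}{15}\sin t,\qquad\|Pb_t\|^2=1-h(t)^2\le\tfrac75\sin^2t .
$$
Since $(14/15)^2/(7/5)>1/2$, all of $\Gamma$ lies within a fixed angle smaller than $\pi/4$ from $w$. Thus $\gamma>0$, and no damper achieves FT stability. If the frequency $3$ is replaced by any positive irrational number, Remark 2 shows that one does.

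## VIII. Conclusion

For lossless systems satisfying **A1** and **A2**, with at least two inputs, FT stabilization by damping is equivalent to controllability of the linearizations at rest. With one input and at least three states, the index (7) gives the additional criterion, apart from the borderline value zero. The construction extends passive, bounded, position-only FT teleoperation to frictionless flexible-joint robots with a known model. The borderline case, explicit settling-time estimates and the existence of continuous static dampers remain open.
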